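# Rationality and connectivity in stochastic learning over non-nested networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with bounded rationality can use connectivity to offset their mistakes. For a task allocation game with $N$ agents and difficulty $\theta>0$, Zhang and Vasconcelos showed that adding a perfect matching to a $K$-regular network raises the stationary probability of optimal coordination under log-linear learning, provided $\rho=2K\theta/N>1$. We compare regular networks with unrelated edge sets. If $\rho\ge 10/9$, every regular network of larger degree outperforms every $K$-regular network on the same agents, at every positive rationality. Close to $\rho=1$ this is false. For $\rho>1$, the increase in degree needed to guarantee an improvement is
$$\min\Big\{\tfrac14\log K,\ \tfrac13\log_+\tfrac1{\rho-1}\Big\}+O(1),$$
with an absolute error bound. For fixed $\rho\notin\{0,1\}$ and large $K$, we determine the threshold for this increase exactly. In particular, the reversed monotonicity that was observed numerically for $0<\rho<1$ holds for all pairs on an intermediate interval of $\rho$, and fails near both ends. We also obtain comparisons for the unnormalized payoffs used in later work.

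## I. Introduction

An agent with bounded rationality sometimes fails to play a best response, and its neighbors may then copy the mistake. Additional neighbors can make such mistakes less likely. A designer, however, often has to choose between networks that were built independently. We ask when their degrees alone determine which one coordinates better.

We work in the model of Zhang and Vasconcelos [1], where agents on a $K$-regular graph use *Log-Linear Learning* (LLL) [4] with rationality $\beta$. Their main result [1, Theorem 3] states that the stationary probability of the optimal profile increases with $\beta$, and increases with $K$ when $\rho=2K\theta/N>1$. The argument for $K$ compares *nested* graphs: the denser one arises from the sparser one by adding edges and relabeling. For $0<\rho<1$ they report numerical evidence that the monotonicity is reversed, and leave this open. The later papers [2], [3] use unnormalized payoffs and allow irregular graphs. Their monotonicity results also proceed by adding edges.

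Without nesting, potentials cannot be compared profile by profile, and the wiring of a graph competes with its degree. We obtain the following results for regular graphs of degrees $K<L$ on the same agents.

1. If $\rho\ge1$ and $2L\theta/N\ge10/9$, the denser graph is always better. If $2L\theta/N\le1$ and $3/10\le\rho\le\min\{4/5,1-1/K\}$, the sparser graph is always better (Theorem 1).
2. For all $K$ and all $\rho>1$, we find the necessary and sufficient gap $L-K$ up to an absolute additive constant (Theorem 2). It is unbounded, so the threshold of [1] does not extend to arbitrary pairs.
3. For fixed $\rho\notin\{0,1\}$ and large $K$, we find the exact threshold for the gap (Theorem 3). When $\rho>1$, one extra neighbor suffices above a constant $\rho^\star\in(1.005,1.01)$, and does not suffice below it.

Theorem 4 treats the payoffs of [2], [3]. Under a lower bound on the minimum degree, it also covers irregular graphs.

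The stationary distribution is a ferromagnetic Ising measure, and we draw on that literature. Sah, Sawhney, Stoner and Zhao [5] proved that cliques maximize its normalized partition function. At the other extreme, the Bethe value is a lower bound [6] that locally tree-like graphs approach [7]. This suggests our two families of examples. The mean-field error was bounded in [8], [9], and [9] gives order $N/K$ at fixed temperature and nonzero field. One extra neighbor has an effect of that same order, so we need the constant, uniformly in $\beta$. We obtain it by expressing the error as a shift of the field. The argument combines the known Hamilton–Jacobi description of the Curie–Weiss model (see [10]) with the Griffiths–Hurst–Sherman (GHS) inequality [11].

Section II recalls the game. Section III reduces the comparison to the complete graph, which is analyzed in Section IV. Section V proves the main theorems, Section VI locates the thresholds, and Section VII concludes.

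## II. Problem setup

Let $\mathcal G=([N],\mathcal E)$ be a simple connected $K$-regular graph with $K\ge2$. Agent $i$ has neighborhood $\mathcal N_i$, chooses $a_i\in\{0,1\}$, and receives
$$U_i(a)=a_i\Big(\frac1K\sum_{j\in\mathcal N_i}a_j-\frac{K\theta}N\Big).$$
Define the *load* and the *bias* by
$$\rho_K=2K\theta/N,\qquad \eta_K=|\rho_K-1|.$$
For $S\subseteq[N]$, let $e(S)$ count the edges inside $S$ and $\partial(S)$ the edges leaving $S$. The game has the exact potential [1]
$$\Phi(a)=\frac{e(S)}K-\frac{\rho_K}2|S|=\frac{1-\rho_K}2|S|-\frac{\partial(S)}{2K},\qquad S=\{i:a_i=1\}.$$
The optimal profile $a^\star$ is $\mathbb 0_N$ if $\rho_K\ge1$, and $\mathbb 1_N$ otherwise. At $\rho_K=1$ the two tie.

In LLL, a uniformly chosen agent revises its action with probabilities proportional to $e^{\beta U_i}$. The stationary distribution is $\mu_{\mathcal G}(a\mid\beta)\propto e^{\beta\Phi(a)}$. Put $g_{\mathcal G}(\beta)=\mu_{\mathcal G}(a^\star\mid\beta)$.

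**Definition 1.** For graphs on the same agents and with the same $\theta$, write $\mathcal H\succ\mathcal G$ if $g_{\mathcal H}(\beta)>g_{\mathcal G}(\beta)$ for all $\beta>0$.

By continuity, $\mathcal H$ then needs strictly less rationality to match the success probability of $\mathcal G$ at any $\beta>0$.

Logarithms are natural, $\log_+=\max\{\log,0\}$, and $C$ denotes a positive absolute constant that may change from line to line. For $\eta>0$, set
$$\kappa(\eta)=\int_0^1\log\Big(1+\frac s{2\eta}\Big)ds=(1+2\eta)\log\Big(1+\frac1{2\eta}\Big)-1,$$
$$\Lambda(K,\eta)=\min\{\tfrac14\log K,\ \tfrac13\log_+(1/\eta)\}.$$
The integral shows that $\kappa$ is decreasing and convex.

## III. Alternative form for the stationary probability

### A. A scalar optimization problem

Throughout, $\beta>0$ and $u=\beta(1+\eta)/2$. Index profiles by the set of agents that deviate from $a^\star$. Since $\partial(S)$ is invariant under complementation,
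$$g_{\mathcal G}(\beta)=e^{-Nf_{\mathcal G}(\beta,\eta_K)},\qquad f_{\mathcal G}(\beta,\eta)=\frac1N\log\sum_{S\subseteq[N]}e^{-u|S|+\beta e(S)/K}.\tag{1}$$
Let $\operatorname{Ent}$ be the binary entropy. For $\eta\in\mathbb R$, define
$$\varphi(s)=\operatorname{Ent}(s)-\frac\beta2s(1-s+\eta),\qquad \psi(\beta,\eta)=\max_{0\le s\le1/2}\varphi(s).$$
The function $\psi$ is continuous and strictly decreasing in $\eta$, and tends to $\infty$ as $\eta\to-\infty$.

Suppose $\eta>0$, and put $J(y)=\psi(\beta,\eta)-\varphi((1-y)/2)$. Then $J(-y)>J(y)$ for $y>0$, and
$$J'(y)=\operatorname{artanh}y-\beta(y+\eta)/4.$$
This derivative is convex on $[0,1)$, negative at $0$, and unbounded, so it has a unique zero $m\in(0,1)$. Thus $p=(1-m)/2$ is the unique maximizer of $\varphi$ on all of $[0,1]$. Put
$$x=\beta p(1-p)=\frac{(1-m^2)\operatorname{artanh}m}{m+\eta}\le\frac{m-2m^3/3}{m+\eta}<\frac1{1+\eta},\tag{2}$$
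where the first inequality follows from the power series. We have $J''(m)=(1-x)/(1-m^2)>0$. Evaluating at $s=p$ also gives
$$\psi(\beta,\eta')\ge\psi(\beta,\eta)+\tfrac12\beta p\,(\eta-\eta'),\qquad\eta'\in\mathbb R.\tag{3}$$

### B. Bounds valid for every graph

**Lemma 1.** *If $\mathcal G$ is $K$-regular and $\eta\ge0$, then $f_{\mathcal G}(\beta,\eta)>\psi(\beta,\eta)$. If $\eta>0$, then*
$$f_{\mathcal G}(\beta,\eta)\ge\psi(\beta,\eta)+\frac K2\log\Big(1+\frac{x^2}{2K^2}\Big).$$

*Proof.* The first claim is the Gibbs variational principle applied to i.i.d. Bernoulli variables. It is strict because the Gibbs measure is not a product measure.

For the second, we use a positivity expansion in the style of Ginibre [12]. Let $c=\beta/K$. For any $s$, with $\xi_i=\mathbf 1_{i\in S}-s$, regularity gives
$$c\,e(S)=c\sum_{ij\in\mathcal E}\xi_i\xi_j+\beta s|S|-\beta Ns^2/2.\tag{4}$$
Take $s=p$ and $q=1-p$. Since $p/q=e^{\beta p-u}$,
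$$e^{N(f_{\mathcal G}-\psi)}=\mathbb E\prod_{ij\in\mathcal E}e^{c\xi_i\xi_j},$$
where each agent belongs to $S$ independently with probability $p$.

For $k\ge0$ we have $\xi_i^k=\nu_k+r_k\xi_i$, with $\nu_k=\mathbb E\xi_i^k=pq^k+q(-p)^k$ and $r_k=q^k-(-p)^k$. Both are nonnegative because $p\le q$. Hence each $e^{c\xi_i\xi_j}$ is a polynomial in $\xi_i,\xi_j$ with nonnegative coefficients and constant term at least $1+c^2p^2q^2/2$. Every monomial in the $\xi_i$ has nonnegative expectation. Keeping only the constant terms of the $NK/2$ factors proves the claim. ∎

**Lemma 2** ([5, Theorem 1.14]). *Let $W$ be a symmetric positive semidefinite matrix with nonnegative entries, and let $Z_W(\mathcal H)=\sum_a\prod_{ij\in\mathcal E(\mathcal H)}W(a_i,a_j)$. If $\mathcal H$ has degrees $d_i$, and $\mathcal K_n$ is the complete graph on $n$ vertices, then*
$$Z_W(\mathcal H)\le\prod_iZ_W(\mathcal K_{d_i+1})^{1/(d_i+1)}.$$

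Write $F_L=f_{\mathcal K_{L+1}}$. The $2\times2$ matrix $W(a,a')=e^{(\beta aa'-u(a+a'))/L}$ is positive definite, so $f_{\mathcal H}\le F_L$ for every $L$-regular $\mathcal H$.

For $\eta>0$, define the *penalty* $k_L=k_L(\beta,\eta)>0$ by
$$F_L(\beta,\eta)=\psi(\beta,\eta-k_L/L).$$
If $\mathcal G$ is $K$-regular and $\mathcal H$ is $L$-regular with $\eta_L>0$, the two lemmas give
$$L(\eta_L-\eta_K)\ge k_L(\beta,\eta_L)\quad\Longrightarrow\quad g_{\mathcal H}(\beta)>g_{\mathcal G}(\beta).\tag{5}$$

### C. Graphs that nearly attain the bounds

**Lemma 3.** *Fix $\beta,\eta>0$.*

*(a) If $L\ge2$ and $N=r(L+1)$ with $r\ge2$, some connected $L$-regular graph satisfies $f_{\mathcal H}\ge F_L-\beta/L^2$.*

*(b) If $K\ge3$ and $N$ is even and sufficiently large, some connected $K$-regular graph satisfies*
$$f_{\mathcal G}\le\max_{0\le s\le1}\Big\{\varphi(s)+\frac{e^{\beta/K}\beta^2s^2(1-s)^2}{4K}\Big\}+\frac1{K^2}.$$

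*Proof.* (a) Take $r$ disjoint copies of $\mathcal K_{L+1}$. Delete an edge $v_iw_i$ from each, and add the edges $w_iv_{i+1}$ cyclically. Each exponent in (1) decreases by at most $r\beta/L$.

(b) We use a first moment argument in the configuration model, which pairs $KN$ half-edges uniformly at random. Fix $S$ with $|S|=sN$, and let $c=\beta/K$. By (4), $c\,e(S)=c\sum\xi_i\xi_j+\beta Ns^2/2$.

The law of this sum is unchanged if we fix the pairing and give the half-edges i.i.d. Bernoulli$(s)$ labels, conditioned to total $sKN$. That total is the binomial mode, so the conditioning event has probability at least $1/(KN+1)$. Thus
$$\mathbb Ee^{c\sum\xi_i\xi_j}\le(KN+1)\big(\mathbb Ee^{c\xi\xi'}\big)^{KN/2},$$
where $\xi,\xi'$ are independent centered Bernoulli$(s)$ variables. Taylor's formula gives $\log\mathbb Ee^{c\xi\xi'}\le e^cc^2s^2(1-s)^2/2$.

Since $\binom N{sN}\le e^{N\operatorname{Ent}(s)}$, the mean of $e^{Nf_{\mathcal G}}$ is at most $(N+1)(KN+1)e^{NB}$, where $B$ is the stated maximum. For fixed $K\ge3$, the graph is simple and connected with probability bounded away from zero as $N\to\infty$ [13]. The claim follows. ∎

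## IV. Bounds for the complete graph

### A. The influence of one agent on another

**Lemma 4.** *If $a>b\ge0$, then $\tanh a-\tanh b\le(a-b)/(a+b)$.*

*Proof.* Put $\delta=a-b$ and $t=\tanh\delta$. The left side equals
$$\frac t{\cosh^2b+t\sinh b\cosh b}\le\frac t{1+b^2+tb}.$$
So it suffices to show that $b^2-2b(t/\delta)(1-\delta/2)+1-t\ge0$. This is clear for $\delta\ge2$.

For $\delta<2$, use the discriminant and $t/\delta\le1$. It is enough that $(t/\delta)(1-\delta/2)^2\le1-t$, that is,
$$\delta\cosh\delta-(1+\delta^2/4)\sinh\delta\ge0.$$
This function vanishes at $0$ and is positive at $2$. Its derivative $\frac\delta2\cosh\delta\,(\tanh\delta-\delta/2)$ changes sign once, from positive to negative. ∎

For $c>0$, consider $j$ spins $\sigma_i=\pm1$ with weights
$$\exp\Big(\frac h2\sum_i\sigma_i+\frac c4\sum_{i<i'}\sigma_i\sigma_{i'}\Big).$$
Let $M_j(h)=\mathbb E\sigma_1$ and $A_j=2\operatorname{artanh}M_j$. The function $M_j$ is odd and strictly increasing. By the GHS inequality [11], it is concave on $[0,\infty)$.

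Fixing one of $j+1$ spins leaves the others in the field $h\pm c/2$. The logarithm of their partition function has derivative $jM_j/2$. Therefore
$$A_1(h)=h,\qquad A_{j+1}(h)=h+\frac j2\int_{h-c/2}^{h+c/2}M_j(z)\,dz.\tag{6}$$
As $M_j'$ is even and nonincreasing on $[0,\infty)$, differentiating twice shows that $A_j$ is also concave on $[0,\infty)$. Moreover, $A_j(0)=0$ and $A_j'\ge1$.

For $L+1$ spins, abbreviate
$$M=M_{L+1}(h),\quad A=A_{L+1}(h),\quad M^\pm=M_L(h\pm c/2),$$
$$P=\frac{1-M}2,\quad Q=1-P,\quad I=\frac{M^+-M^-}2,\quad v=M-QI.$$
We call $I$ the *influence*. Conditioning on one spin gives $M=QM^++PM^-$. Hence $v=(M+M^-)/2$, and two given spins both equal $-1$ with probability $P(P+QI)$. By (6), $A'=1+LI$, so $I$ is nonincreasing in $h\ge0$.

**Lemma 5.** *If $h\ge c/2$, then*
$$I\le\frac c{4h},\qquad QI\le\frac c{2h}\min\{v,\tfrac12\}.$$

*Proof.* Let $a=\operatorname{artanh}M^+$ and $b=\operatorname{artanh}M^-\ge0$. Concavity of $A_L$ gives $(h-c/2)a\le(h+c/2)b$, or $(a-b)/(a+b)\le c/(2h)$. Lemma 4 yields the first bound.

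Concavity of $M_L$ similarly gives $(2h/c)I\le(M^++M^-)/2$. Finally, $Q(M^++M^-)\le M+M^-=2v$. ∎

### B. Explicit bounds on the penalty

**Proposition 1.** *Let $L\ge2$ and $L\eta\ge1$. Then*

*(a) $k_L(\beta,\eta)\le\kappa(\eta)$ for all $\beta>0$;*

*(b) $k_L(\beta,\eta)\le\beta/(4-\beta)$ for $\beta<4$.*

*If $L\eta\ge2$, then also*

*(c) $k_L(\beta,\eta)\le\beta e^{-\beta\eta/4}$ for $\beta\eta\ge4$;*

*(d) $k_L(\beta,\eta)\le22$ for $\beta\ge40$.*

*Proof.* For $0\le\tau\le\beta$, let
$$\Gamma(\tau,w)=\frac1{L+1}\log\sum_{S\subseteq[L+1]}e^{-w|S|+\frac\tau L\binom{|S|}2}.$$
Up to normalization, these are the spin weights above with $c=\tau/L$, $h=w-\tau/2$ and $S=\{i:\sigma_i=-1\}$. Thus $\partial_w\Gamma=-P$ and $\partial_\tau\Gamma=P(P+QI)/2$.

Solve
$$w'(\tau)=P+QI/2,\qquad w(\beta)=u$$
backward on $[0,\beta]$. The right side is smooth and bounded. Along this path,
$$\frac{d\Gamma}{d\tau}=-\frac{P^2}2,\qquad h'=-\frac v2.$$
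The quantity $h-c/2$ is nonnegative at $\tau=\beta$, because $h(\beta)=\beta\eta/2$ and $L\eta\ge1$. Wherever it is nonnegative, $v\ge0$ and its derivative is negative. Hence $h\ge c/2$ on the whole path, and $h$ is nonincreasing.

Let $s=1/(1+e^{w(0)})\le1/2$, so that $\Gamma(0,w(0))=\operatorname{Ent}(s)-sw(0)$. Integration gives
$$F_L=\operatorname{Ent}(s)-s\Big(u-\frac12\int_0^\beta QI\,d\tau\Big)+\int_0^\beta\Big(sP-\frac{P^2}2\Big)d\tau.$$
The last integrand is at most $s^2/2$. Hence $F_L\le\psi(\beta,\eta-\beta^{-1}\int QI)$, which means that
$$k_L\le\frac1\beta\int_0^\beta LQI\,d\tau.\tag{7}$$

(a) Put $\tilde h(\tau)=\beta\eta/2+\frac12\int_\tau^\beta\min\{v,\frac12\}$, so that $\tilde h\le h$. Lemma 5 gives $LQI\le-\tau(\log\tilde h)'$. Integrating by parts,
$$\int_0^\beta LQI\,d\tau\le\int_0^\beta\log\frac{\tilde h(\tau)}{\tilde h(\beta)}\,d\tau\le\int_0^\beta\log\Big(1+\frac{\beta-\tau}{2\beta\eta}\Big)d\tau=\beta\kappa(\eta).$$

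(b) Since $M_j'\le A_j'/2$, (6) gives $\sup A_{j+1}'\le1+(\tau/4)\sup A_j'$ for $j\le L$. By induction, $1+LI\le4/(4-\tau)$. Apply (7).

(c) On the path, $z=h-c/2\ge\beta\eta/4\ge1$. Use concavity, the bound $M_L'\le2e^{-A_L}A_L'$, and $A_L(z)\ge z\ge1$ to get
$$I\le\frac c2M_L'(z)\le c\,e^{-A_L(z)}\frac{A_L(z)}z\le ce^{-z}.$$
Apply (7).

(d) Fix $\tau\ge20$, and consider any field $h\ge c/2$. The average of $M_L$ in (6) lies in $[M^-,M^+]$, as does $M$. By concavity, this average is at least $(M^++M^-)/2\ge M/2$. Hence
$$|A-h-\tau M/2|\le\tau I,\qquad A\ge\tau M/4.$$
The second inequality implies $2\operatorname{artanh}M\ge5M$, so $M\ge0.9$. It follows that $\tau P\le\tau e^{-0.225\tau}\le1/2$.

Now let $h\ge c$ and $\delta=A(h)-A(h/2)$. Since $dM/dA=2PQ$, the first inequality gives
$$\delta\le h/2+\delta/2+2\tau I(h/2).$$
By Lemma 5, $\delta\le h+2\tau c/h$. Concavity gives $\delta\ge(h/2)(1+LI(h))$, and therefore
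$$LI(h)\le1+\frac{4\tau^2}{Lh^2}.$$
On the part of the path with $\tau\ge\beta/2$ we have $v\ge M/2\ge0.4$, so $h\ge\beta/L+(\beta-\tau)/5\ge c$. The integral of $LI$ over this part is at most $\beta/2+20\beta$. On the other part, $h\ge\beta/10$, and Lemma 5 gives $LI\le5/4$. The total is below $22\beta$. ∎

### C. The critical regime

Let $n=L+1$, and define $R_L(\beta,\eta)=e^{n(F_L-\psi)}\ge1$.

**Proposition 2.** *Let $L\ge2$ and $\eta>0$.*

*(a) If $L\eta\ge2$, then $k_L(\beta,\eta)\le\Lambda(L,\eta)+C$ for all $\beta>0$.*

*(b) $\log R_L(4,\eta)\ge\Lambda(L,\eta)-C$.*

*(c) As $L\to\infty$, $R_L\to e^{-x/2}(1-x)^{-1/2}$ locally uniformly in $(\beta,\eta)\in(0,\infty)^2$.*

*Proof.* We use the classical Laplace analysis of the Curie–Weiss model (see [14]), keeping the estimates uniform. Grouping sets by size gives
$$R_L=\sum_{j=0}^nb_j\exp\Big(-nJ(y_j)-\frac{\beta j(n-j)}{2nL}\Big),\tag{8}$$
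where $y_j=1-2j/n$ and $b_j=\binom nje^{-n\operatorname{Ent}(j/n)}$. Stirling's bounds give $(2n)^{-1/2}\le b_j\le1$. For $s=j/n\in(0,1)$ they also give $b_j\le(2\pi ns(1-s))^{-1/2}$, with asymptotic equality on compact subsets of $(0,1)$.

The function $J$ has a unique minimum at $m$, with $J''(m)=(1-x)/(4p(1-p))$. Laplace's method gives (c).

(a) By Proposition 1(a), (b) and (d), we may assume $\eta\le1$ and $2\le\beta\le40$. Then $m\le\tanh20$, so $\beta p\ge1/C$. For $0<y<1$,
$$J'(y)=\frac{\beta\eta}{4m}(y-m)+y\Big(\frac{\operatorname{artanh}y}y-\frac{\operatorname{artanh}m}m\Big).$$
The power series shows that $J'(y)/(y-m)\ge\eta/(2m)+y^2/3$. Integrate along $z=(1-r)m+ry$, using $z^2\ge(1-r)^2m^2+r^2y^2$. For $y\in[0,1]$ this gives
$$J(y)\ge(y-m)^2\Big(\frac\eta{4m}+\frac{m^2}{36}+\frac{y^2}{12}\Big)\ge\frac{\max\{\zeta^2(y-m)^2,(y-m)^4\}}{36},$$
where $\zeta=\min\{1,(\eta/m+m^2)^{1/2}\}$. Considering $m\ge\eta^{1/3}$ and $m<\eta^{1/3}$ separately shows that $\zeta\ge\eta^{1/3}$.

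In (8), terms with $y_j<0$ are bounded by their mirror images. Terms with $y_j\ge(1+\tanh20)/2$ total at most $ne^{-n/C}$. The remaining terms have $b_j\le C/\sqrt n$. Comparing their sum with an integral yields
$$R_L\le C\min\{1/\zeta,\ L^{1/4}\}.$$
By (3), $k_L\le\frac2{\beta p}\log R_L$. Furthermore,
$$\frac{\beta p}2=\frac{(1-m)\operatorname{artanh}m}{m+\eta}\ge\frac{1-m}{1+\eta/m}\ge1-2\zeta.$$
Together with $\beta p\ge1/C$, this gives $2/(\beta p)\le1+C\zeta$. Since $\zeta\log(1/\zeta)\le1$, we obtain
$$k_L\le\log\min\{1/\zeta,L^{1/4}\}+C\le\Lambda(L,\eta)+C.$$

(b) Put $\omega=e^{-\Lambda(L,\eta)}$. Since $R_L\ge1$, we may assume $\omega\le1/6$, so that $\omega=\max\{L^{-1/4},\eta^{1/3}\}$. At $\beta=4$ we have $\eta=\operatorname{artanh}m-m\ge m^3/3$. Hence $m\le3\omega/2$.

Let $r=1/(\omega\sqrt L)\le\omega$. On $|y-m|\le r$ we have $J''(y)=y^2/(1-y^2)\le9\omega^2$, and so $nJ(y)\le9$. This interval contains at least $nr/2$ of the points $y_j$. Each contributes at least $1/(C\sqrt n)$ to (8). Thus $R_L\ge1/(C\omega)$. ∎

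## V. Trade-off between rationality and connectivity

In Theorems 1–3, $\mathcal G$ is $K$-regular and $\mathcal H$ is $L$-regular on the same $N$ agents, with $K,L\ge2$. No relation between their edge sets is assumed.

### A. Monotonicity for arbitrary pairs

**Theorem 1.** *For $K$ and $L$ in either order, $\mathcal H\succ\mathcal G$ whenever*
$$L\eta_L\ge1\quad\text{and}\quad L(\eta_L-\eta_K)\ge\kappa(\eta_L).$$
*In particular, the following hold for $K<L$.*

*(i) If $\rho_K\ge1$ and $\rho_L\ge10/9$, then $\mathcal H\succ\mathcal G$.*

*(ii) If $\rho_L\le1$ and $3/10\le\rho_K\le\min\{4/5,1-1/K\}$, then $\mathcal G\succ\mathcal H$.*

*Proof.* The criterion follows from (5) and Proposition 1(a).

In (i), $L\eta_L\ge L(\eta_L-\eta_K)=\rho_L(L-K)\ge10/9$, while $\kappa(\eta_L)\le\kappa(1/9)<1.09$.

In (ii), exchange the roles of the graphs. We have $K\eta_K\ge1$, $\eta_K\in[0.2,0.7]$ and $K(\eta_K-\eta_L)=\rho_K(L-K)\ge1-\eta_K$. Since $\kappa(0.2)<0.76$ and $\kappa(0.7)<0.294$, convexity gives $\kappa(\eta)<1-\eta$ on $[0.2,0.7]$. ∎

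**Remark 1.** For $K\le9$, the second condition in (i) follows from the first. At these degrees, the conclusion of [1] holds for all pairs of graphs with its original threshold.

### B. The necessary and sufficient gap

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\rho>1$, $\theta=\rho N/(2K)$, $L=K+\Delta$ and $\Lambda=\Lambda(K,\rho-1)$.*

*(i) If $\Delta\ge\Lambda+C_0$, then $\mathcal H\succ\mathcal G$ for all $N$, $\mathcal G$ and $\mathcal H$.*

*(ii) If $1\le\Delta\le\Lambda-C_0$, then for infinitely many $N$ there are connected $\mathcal G$ and $\mathcal H$ with $g_{\mathcal H}(4)<g_{\mathcal G}(4)$.*

*Proof.* (i) We have
$$L\eta_L\ge L(\eta_L-\eta_K)=\rho_L\Delta\ge\Delta+\Delta/K\ge2.$$
Proposition 2(a) gives $k_L(\beta,\eta_L)\le\Lambda+\frac14\log(1+\Delta/K)+C$. For large $C_0$, (5) applies at every $\beta$.

(ii) For large $C_0$ the hypothesis forces $K\ge3$. Since $0<\Delta\le\Lambda$, we have $\eta_K\le e^{-3\Lambda}$, $\eta_K\Delta\le1$ and $\Delta+1\le K^{1/4}$. Therefore
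$$\eta_L-\eta_K=\frac{(1+\eta_K)\Delta}K\le\frac{\Delta+1}K\le K^{-3/4}\le e^{-3\Lambda}.$$
In particular, $\Lambda(L,\eta_L)\ge\Lambda-1$.

Let $N$ be a large even multiple of $L+1$. Take $\mathcal H$ from Lemma 3(a) and $\mathcal G$ from Lemma 3(b). By Proposition 2(b),
$$f_{\mathcal H}(4,\eta_L)\ge\psi(4,\eta_L)+\frac{\Lambda-C}{L+1}-\frac4{L^2}\ge\psi(4,\eta_L)+\frac{\Lambda-C}K.$$
By (3) and $p\le1/2$,
$$f_{\mathcal G}(4,\eta_K)\le\psi(4,\eta_K)+\frac CK\le\psi(4,\eta_L)+\frac{\Delta+C}K.$$
For large $C_0$ the first quantity exceeds the second, and (1) completes the proof. ∎

### C. The exact threshold at fixed load

Define $T(x)=\sum_{j\ge2}x^j/(j+1)=-x^{-1}\log(1-x)-1-x/2$, and
$$D(\eta)=\sup_{0<m<1}\ \frac{1+m}2\;T\Big(\frac{(1-m^2)\operatorname{artanh}m}{m+\eta}\Big).\tag{9}$$
By (2), $D$ is finite for $\eta>0$. Each $m\in(0,1)$ corresponds to $\beta=4\operatorname{artanh}(m)/(m+\eta)$, so $D(\eta)=\sup_{\beta>0}(1-p)T(x)$.

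**Theorem 3.** *Fix $\rho\in\mathbb R\setminus\{0,1\}$ and an integer $\Delta\ge1$. Let $\eta=|\rho-1|$, $\theta=\rho N/(2K)$ and $L=K+\Delta$. Put $(\mathcal G_1,\mathcal G_2)=(\mathcal G,\mathcal H)$ if $0<\rho<1$, and $(\mathcal G_1,\mathcal G_2)=(\mathcal H,\mathcal G)$ otherwise. The following hold for all $K\ge K_0(\rho,\Delta)$.*

*(i) If $|\rho|\Delta>D(\eta)$, then $\mathcal G_1\succ\mathcal G_2$ for all $N$ and all choices of the graphs.*

*(ii) If $|\rho|\Delta<D(\eta)$, then $g_{\mathcal G_1}(\beta)<g_{\mathcal G_2}(\beta)$ for some $N$, some $\beta$ and some connected graphs.*

*Proof.* Let $d_i$ and $\eta^{(i)}$ be the degree and bias of $\mathcal G_i$, and write $f_i=f_{\mathcal G_i}(\beta,\eta^{(i)})$. As $K\to\infty$, we have $d_i/K\to1$ and $\eta^{(i)}\to\eta$. For large $K$, also $\eta^{(1)}-\eta^{(2)}=|\rho|\Delta/K$.

Apply (3) in both directions, and use Proposition 2(c). Locally uniformly in $\beta$,
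$$\begin{aligned}K\big[\psi(\beta,\eta^{(2)})-F_{d_1}(\beta,\eta^{(1)})\big]+\frac{x^2}4\ &\longrightarrow\ \frac{\beta p}2|\rho|\Delta+\frac12\log(1-x)+\frac x2+\frac{x^2}4\\&=\frac{\beta p}2\big[|\rho|\Delta-(1-p)T(x)\big],\end{aligned}\tag{10}$$
where $p$ and $x$ are evaluated at $(\beta,\eta)$.

(i) Suppose that $f_1\ge f_2$ along a sequence $K\to\infty$, for some graphs and rationalities $\beta_K$. By (5), $k_{d_1}(\beta_K,\eta^{(1)})$ stays bounded away from zero. Proposition 1(b) and (c) then confine $\beta_K$ to a compact subset of $(0,\infty)$ for large $K$. Pass to a convergent subsequence. By Lemmas 1 and 2, $\liminf K(f_2-f_1)$ is at least the limit in (10). That limit is positive, a contradiction.

(ii) Fix $\beta$ for which the limit in (10) is negative. Take $\mathcal G_1$ from Lemma 3(a) and $\mathcal G_2$ from Lemma 3(b), with a common large $N$. The maximizers in Lemma 3(b) converge to $p$, so
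$$f_2\le\psi(\beta,\eta^{(2)})+\frac{x^2/4+o(1)}K,\qquad f_1\ge F_{d_1}(\beta,\eta^{(1)})-o(1/K).$$
By (10), $f_2<f_1$ for large $K$. ∎

### D. Unnormalized payoffs and irregular graphs

The payoff in [3] is $U_i(a)=a_i\sum_{j\in\mathcal N_i}(a_j-\theta)$. That of [2] is the same with $\theta/N$ in place of $\theta$. Put $\eta=|2\theta-1|$. Counting deviations from the optimal consensus as before gives, on any connected graph,
$$1/g_{\mathcal G}(\beta)=Z_W(\mathcal G),\qquad W(a,a')=e^{\beta aa'-\beta(1+\eta)(a+a')/2}.$$

**Theorem 4.** *Use these payoffs with $\eta>0$. Let $\mathcal G$ have average degree $K\ge1$, and let $\mathcal H$ have minimum degree $L\ge2$ on the same agents. There is an absolute constant $C_0$ such that $\mathcal H\succ\mathcal G$ under either of the following conditions.*

*(i) $L\eta\ge1$ and $(L-K)(\frac12+\eta)\ge\kappa(\eta)$. This holds whenever $\eta\ge1/4$ and $L\ge\max\{4,K+1\}$.*

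*(ii) $L\eta\ge2$ and $L-K\ge2\Lambda(K,\eta)+C_0$.*

*Conversely, for integers with $1\le L-K\le2\Lambda(K,\eta)-C_0$, there are connected regular graphs of degrees $K$ and $L$ with $g_{\mathcal H}(4/L)<g_{\mathcal G}(4/L)$.*

*Proof.* The variational principle gives $-N^{-1}\log g_{\mathcal G}>\psi(\beta K,\eta)$. By Lemma 2, $-N^{-1}\log g_{\mathcal H}$ is at most an average of terms $F_d(\beta d,\eta)$ with $d\ge L$. With $k_d=k_d(\beta d,\eta)$,
$$F_d(\beta d,\eta)=\max_{0\le s\le1/2}\Big\{\operatorname{Ent}(s)-\frac{\beta s}2\big[d(1-s+\eta)-k_d\big]\Big\}.$$
This is at most $\psi(\beta K,\eta)$ whenever $(d-K)(\frac12+\eta)\ge k_d$.

Proposition 1(a) now proves (i), and $\kappa(1/4)<3/4$ gives the special case. For (ii), let $\Lambda=\Lambda(K,\eta)$ and write $d=K+2\Lambda+t$ with $t\ge C_0$. Then $d/K\le2+t$, and Proposition 2(a) gives $k_d\le\Lambda+\frac14\log(2+t)+C\le(d-K)/2$.

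For the converse, let $\Delta=L-K\le2\Lambda$, so that $\eta\Delta\le1$ and $L\le2K$. Take $\beta=4/L$ and the graphs of Lemma 3. Proposition 2(b) gives
$$-N^{-1}\log g_{\mathcal H}=f_{\mathcal H}(4,\eta)\ge\psi(4,\eta)+(\Lambda-C)/L.$$
Since $s(1-s+\eta)\le\frac14+\frac\eta2$ for $s\le1/2$,
$$-N^{-1}\log g_{\mathcal G}\le\psi(4K/L,\eta)+C/K\le\psi(4,\eta)+(\Delta/2+C)/L.$$
The claim follows for large $C_0$. ∎

## VI. Numerical results

We locate the thresholds of Theorem 3 for consecutive degrees. By (9), $D$ is positive and nonincreasing. It is a supremum of convex functions of $\eta$, so it is convex and continuous. Three direct estimates suffice.

- **$D(0.005)>1.008$.** Take $m=0.17$ in (9).
- **$D(0.01)\le0.98$.** The cubic bound in (2) gives $x\le0.93$ for all $m$, and $x\le7/8$ for $m\ge0.4$. Hence $D(0.01)\le\max\{0.7\,T(0.93),T(7/8)\}$, where $T(0.93)<1.4$ and $T(7/8)<0.94$.
- **$D(0.95)<0.04$.** Here (2) gives $x\le0.3$, and $T(0.3)<0.04$.

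It follows that $D(\rho-1)=\rho$ has a unique solution $\rho^\star>1$. On $(0,1)$, the convex function $D(1-\rho)-\rho$ is negative at $0.05$ and $0.99$. It is positive near $0$ and at $0.995$, so it has exactly two zeros $\rho_-<\rho_+$. These constants satisfy
$$0<\rho_-<0.05,\qquad0.99<\rho_+<0.995,\qquad1.005<\rho^\star<1.01.$$

**Corollary 1.** *In the game of Section II, fix $\rho=2K\theta/N$ in one of the ranges below, and let $K$ be sufficiently large. Graphs of degrees $K$ and $K+1$ compare as follows.*

| Load | Comparison |
|---|---|
| $\rho>\rho^\star$ | The denser graph is better for every pair and every $\beta>0$. |
| $1<\rho<\rho^\star$ | The denser graph is worse for some pair and some $\beta$. |
| $\rho_-<\rho<\rho_+$ | The sparser graph is better for every pair and every $\beta>0$. |
| $0<\rho<\rho_-$ or $\rho_+<\rho<1$ | The sparser graph is worse for some pair and some $\beta$. |

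## VII. Conclusions and future work

For loads of at least $10/9$, degree alone ranks regular networks at every level of rationality. Just above the switching load $\rho=1$, a ring of cliques can lose to a sparser graph, and we determined the gap that prevents this up to an additive constant. For fixed $0<\rho<1$ and large degree, the reversed monotonicity suggested in [1] holds for all pairs inside $(\rho_-,\rho_+)$ and fails outside its closure.

We did not determine the best constant that can replace $10/9$ at all degrees simultaneously. Corollary 1 shows that it exceeds $1.005$. The equality case of Theorem 3 also remains open, as does the required gap for the unnormalized payoffs when $L\eta$ is small.
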